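# A Threshold Proof of the Pseudopolynomial Formulation for Exact Knapsack Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd showed that separation for the 0/1 knapsack polyhedron, with $n$ positive integer weights and positive integer capacity $b$, is solved by a linear program with $O(nb)$ variables and constraints. A short, self-contained proof of his theorem is given, including its algorithmic part. Flow decomposition is replaced by the choice of one threshold for each state of the dynamic program. A single induction shows that the thresholds exist, and the at most $nb+1$ intervals between them give the required convex combination of knapsack solutions. The primal and dual projection theorems then take a few lines each.

## 1 Introduction

Inequalities valid for a single knapsack constraint have been a standard source of cutting planes since the work of Crowder, Johnson, and Padberg [7]. To use all of them one must solve the *separation* problem for the knapsack polyhedron $\mathcal P$: decide whether a given point $\hat x$ lies in $\mathcal P$ and, if it does not, find a valid inequality that it violates. Kaparis and Letchford [12] discuss exact and heuristic methods.

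Boyd [5] formulated this problem as a flow problem with side constraints on the graph of the knapsack dynamic program. His main theorem says that the exponentially large program expressing $\hat x$ in terms of knapsack solutions maps onto the flow program, that the map preserves optimality in both directions, and that a preimage can be found in pseudopolynomial time. Similar flow models now underlie cutting plane methods based on decision diagrams [6].

The substance of the theorem is that a unit flow can be written efficiently as a convex combination of paths. For this Boyd cites the flow decomposition theorem [1] [10]. Its usual proof, the simplest we know that yields the whole of Boyd's theorem, strips paths from the flow one at a time. One passes to flows of arbitrary value and checks that a path of positive edges exists, that subtracting its bottleneck leaves a flow, that the support shrinks, and that nothing remains at the end. Total unimodularity (see Kaibel [11]) and the duality argument of Martin, Rardin, and Campbell [14] show that the combination exists, but a further argument is needed to compute it. There is also a folklore proof in which a random walk leaves each vertex with probabilities proportional to the outgoing flows (see Lovász [13] for a general version). This needs only one induction, but it can give positive weight to exponentially many paths.

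In this paper we obtain the whole theorem from one induction of the same length as that for the random walk. The walk is driven by a single number $\theta\in[0,1)$, and it packs the current item when $\theta$ lies below a threshold attached to the current state. There is no path search, no residual flow, and no termination argument. Few paths occur because the walk can change only when $\theta$ crosses a threshold.

The closest earlier work is the method of Zuckerberg [15], in which coordinates are represented as lengths of subsets of the unit interval. Bärmann and Schneider [2] apply it to paths in an acyclic graph by greedily constructing a set for each edge, subject to set versions of the flow constraints. Our proof streamlines that idea: each set is replaced by one number, so the set constraints hold automatically and the count needed for the algorithm is immediate. Rounding with one shared random number is also an established device [4]. Related decompositions were given by Danilov, Karzanov, and Koshevoy [8] and Berggren [3] for framed graphs, and by Feinberg and Rothblum [9] for Markov decision processes. The theorems below are Boyd's. What is offered here is the threshold form of the proof.

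## 2 The Problem Reformulation

Let $a_1,\dots,a_n$ and $b$ be positive integers. Let $x^1,\dots,x^M$ be the vectors $x\in\{0,1\}^n$ with $\sum_j a_jx_j\le b$, and let $\mathcal P$ be their convex hull. For $\hat x\in\mathbb R^n$, the $L^1$ distance from $\hat x$ to $\mathcal P$ is the value of the following program.

$$
(C)\qquad
\begin{array}{ll}
\min & \sum_{j}(s^1_j+s^2_j)\\
\text{s.t.} & \sum_p y_px^p+s^1-s^2=\hat x\\
& \sum_p y_p=1,\qquad y,s^1,s^2\ge 0
\end{array}
$$

Its dual asks for a most violated valid inequality.

$$
(D)\qquad
\begin{array}{ll}
\max & \mu\hat x+\sigma\\
\text{s.t.} & \mu x^p+\sigma\le 0\qquad p=1,\dots,M\\
& -1\le\mu_j\le 1\qquad j=1,\dots,n
\end{array}
$$

The graph of the dynamic program has source $(n,b)$ and sink $(-1,0)$. A vertex $(j,k)$ lies in *layer* $j$ and records that items $1,\dots,j$ are undecided and capacity $k$ remains. For $j\ge1$ it has a *0-edge* to $(j-1,k)$ and, if $k\ge a_j$, a *1-edge* to $(j-1,k-a_j)$. Each vertex $(0,k)$ has a 0-edge to the sink. Only vertices reachable from the source are kept. The graph has $O(nb)$ vertices and edges, and the number $m$ of 1-edges is at most $nb$.

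A 0/1 vector, read from $x_n$ down to $x_1$, prescribes a sequence of 0-edges and 1-edges from the source. These edges all exist exactly when the vector fits in the knapsack. The source-to-sink paths therefore correspond one-to-one to the $x^p$. Let $\delta^p$ be the edge incidence vector of the path of $x^p$.

Let $N$ be the incidence matrix of the graph, in which an edge from $v$ to $w$ has $-1$ in row $v$ and $+1$ in row $w$. Let $\hat b$ be $-1$ at the source, $+1$ at the sink, and $0$ elsewhere. A *unit flow* is a vector $u\ge0$ with $Nu=\hat b$. Let $B$ be the matrix for which $(Bu)_j$ is the sum of $u_e$ over the 1-edges leaving layer $j$. Then

$$
N\delta^p=\hat b,\qquad B\delta^p=x^p. \tag{1}
$$

Boyd's formulation and its dual are the following.

$$
(E)\qquad
\begin{array}{ll}
\min & \sum_j(t^1_j+t^2_j)\\
\text{s.t.} & Bu+t^1-t^2=\hat x\\
& Nu=\hat b,\qquad u,t^1,t^2\ge0
\end{array}
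$$

$$
(F)\qquad
\begin{array}{ll}
\max & \mu\hat x+\omega\hat b\\
\text{s.t.} & \mu B+\omega N\le 0\\
& -1\le\mu_j\le1\qquad j=1,\dots,n
\end{array}
$$

Write $F(X)$ for the feasible set of program $(X)$, and define

$$
\gamma(y,s)=\Big(\sum_p y_p\delta^p,\ s\Big).
$$

This map, which sets $t=s$, is the one used in Boyd's proof. The definition printed in the report [5] instead requires $t^1_jt^2_j=0$, and so misses the points of $F(E)$ at which both slacks are positive. The two maps agree when $s^1_js^2_j=0$ for all $j$, as holds at every optimum. Since $\gamma$ leaves the slacks unchanged, Theorem 1 also holds with both feasible sets restricted to such points.

**Theorem 1** *The map $\gamma$ takes $F(C)$ onto $F(E)$, and a point $(y,s)\in F(C)$ is optimal for (C) exactly when $\gamma(y,s)$ is optimal for (E). For any $(u,t)\in F(E)$, a preimage with at most $m+1$ nonzero weights $y_p$ can be listed in $O(n^2b)$ arithmetic operations. For rational $(u,t)$ this takes pseudopolynomial time.*

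*Proof.* Suppose $y\ge0$ and $\sum_p y_p=1$. By (1), $u=\sum_p y_p\delta^p$ is a unit flow with $Bu=\sum_p y_px^p$. Hence $(y,s)\in F(C)$ if and only if $\gamma(y,s)\in F(E)$, and the objective values agree. A surjection that preserves objective values preserves optimality in both directions. It therefore suffices to find such a $y$ for any given unit flow $u$.

Let $u^0_v$ and $u^1_v$ be the flows on the 0-edge and the 1-edge leaving $v$, with $u^1_v=0$ if there is no 1-edge. We give each vertex $v$ other than the sink a threshold $\tau_v\in[0,1]$, taking $\tau_v=0$ whenever $u^1_v=0$. Each $\theta\in[0,1)$ then walks from the source to the sink by the rule

$$
\text{at } v,\ \text{take the 1-edge if } \theta<\tau_v \text{ and the 0-edge otherwise.}
$$

The thresholds cut $[0,1)$ into at most $m+1$ half-open intervals, and the walk is constant on each.

We choose the thresholds from layer $n$ downward so that *the set of $\theta$ using an edge $e$ has total length $u_e$*. Suppose this holds for the edges entering $v$. The set $R_v$ of $\theta$ that reach $v$ is already determined, and by flow conservation it has length $u^1_v+u^0_v$. This is also true at the source, where $R_v=[0,1)$. Choose $\tau_v$ so that the part of $R_v$ below it has length $u^1_v$. The rest has length $u^0_v$, which completes the induction. Now let $y_p$ be the length of the set of $\theta$ that follow the path of $x^p$. Then $y\ge0$, $\sum_p y_p=1$, and $\sum_p y_p\delta^p=u$.

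To compute $y$, keep the intervals cut so far in order, each labeled with the vertex it has reached. A nonzero $\tau_v$ is found by adding the lengths labeled $v$ from left to right and cutting where the total reaches $u^1_v$. With one running total per vertex, one pass of $O(nb)$ operations does the cutting and relabeling for a whole layer. At the end, the walk from the left endpoint of each interval gives its vector $x^p$. The total is $O(n^2b)$ operations. Lengths are only added, subtracted, and compared, so if $Q$ is a common denominator of $u$, all lengths and endpoints are multiples of $1/Q$ in $[0,1]$ and have $O(\log(Q+1))$ bits. $\square$

Thus $\hat x\in\mathcal P$ exactly when (E) has value $0$. In that case the intervals obtained from an optimal flow express $\hat x$ as a convex combination of knapsack solutions. The next section shows how to read off a cutting plane when the value is positive.

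## 3 Projected Polyhedra

Following [5], let (E′) be (E) with additional variables $x$ and the equations $x=Bu$.

**Theorem 2** *Projecting $F(E')$ onto the variables $x$ gives $\mathcal P$.*

*Proof.* Every unit flow $u$ extends to a point of $F(E)$, by taking $t^1$ and $t^2$ to be the positive and negative parts of $\hat x-Bu$. The projection is therefore the image of the unit flows under $B$. By the proof of Theorem 1, the unit flows form the convex hull of the $\delta^p$. By (1), their image is the convex hull of the $x^p$. $\square$

Let (F′) be (F) with an additional variable $\sigma$ and the equation $\sigma=\omega\hat b=\omega_{-1,0}-\omega_{n,b}$. For completeness we prove the dual result as well. The argument is Boyd's longest path argument, shortened by the use of (1).

**Theorem 3** *Projecting $F(F')$ onto the variables $(\mu,\sigma)$ gives $F(D)$.*

*Proof.* The bounds on $\mu$ are the same in both programs. If $(\mu,\omega,\sigma)\in F(F')$, then (1) gives

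$$
\mu x^p+\sigma=(\mu B+\omega N)\delta^p\le0
$$

for every $p$, so $(\mu,\sigma)\in F(D)$.

Conversely, let $(\mu,\sigma)\in F(D)$. Give each edge $e$ the weight $(\mu B)_e$, so that the path of $x^p$ has weight $\mu x^p\le-\sigma$. Put $\omega_{n,b}=-\sigma$. For every other vertex $v$, let $\omega_v$ be the greatest weight of a path from $v$ to the sink. Then $\omega_{-1,0}=0$, so $\omega\hat b=\sigma$. For an edge $e$ from $v$ to $w$, the number $(\mu B)_e+\omega_w$ is the weight of a path from $v$ to the sink, and hence is at most $\omega_v$. This says that $\mu B+\omega N\le0$. $\square$

If $\hat x\notin\mathcal P$, then (F) has positive value by Theorem 1 and linear programming duality. By Theorem 3, any optimal solution of (F) gives the cutting plane

$$
\mu x\le\omega_{n,b}-\omega_{-1,0}.
$$

The report [5] prints this right-hand side with the opposite sign.

## 4 Conclusions

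The three theorems of [5] have been proved directly from the definitions. The step previously supplied by flow decomposition reduces to cutting a set of length $u^1_v+u^0_v$ into parts of lengths $u^1_v$ and $u^0_v$. The earlier proofs are themselves short, so the gain is modest. It consists in getting existence, sparsity, and the algorithm from one construction and one use of flow conservation. No improvement in running time over path stripping is claimed.

The thresholds also store the preimage compactly. A number $\theta$ follows the path of $x^p$ exactly when it lies below the thresholds of the vertices where that path takes a 1-edge, and not below the thresholds of those where it takes a 0-edge. Calling these two vertex sets $V^1_p$ and $V^0_p$, and taking an empty minimum to be $1$, we have

$$
y_p=\max\Big\{0,\ \min_{v\in V^1_p}\tau_v-\max_{v\in V^0_p}\tau_v\Big\}.
$$

A table no larger than that of the dynamic program therefore describes the entire vector $y$, and any component can be recovered from it in $O(n)$ operations.

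## References

[1] Ahuja, R. K., T. L. Magnanti, and J. B. Orlin. 1989. Network Flows. In *Optimization*, G. L. Nemhauser *et al.*, eds., *Handbooks in Operations Research and Management Science* **1**. North Holland.

[2] Bärmann, A. and O. Schneider. 2021. Set Characterizations and Convex Extensions for Geometric Convex-Hull Proofs. arXiv:2101.09267.

[3] Berggren, J. 2025. Flows on Gentle Algebras. arXiv:2507.12688.

[4] Bertsimas, D., C. Teo, and R. Vohra. 1999. On Dependent Randomized Rounding Algorithms. *Operations Research Letters* **24**, 105-114.

[5] Boyd, E. A. 1991. A Pseudopolynomial Problem Formulation for Exact Knapsack Separation. Report CRPC-TR91145, Rice University. Revised version in *Networks* **22**(5), 1992.

[6] Castro, M. P., A. A. Cire, and J. C. Beck. 2020. A Combinatorial Cut-and-Lift Procedure with an Application to 0-1 Second-Order Conic Programming. arXiv:2003.06363.

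[7] Crowder, H., E. L. Johnson, and M. W. Padberg. 1983. Solving Large-Scale Zero-One Linear Programming Problems. *Operations Research* **31**, 803-834.

[8] Danilov, V. I., A. V. Karzanov, and G. A. Koshevoy. 2012. Coherent Fans in the Space of Flows in Framed Graphs. In *Proceedings of FPSAC 2012*, DMTCS Proceedings.

[9] Feinberg, E. A. and U. G. Rothblum. 2012. Splitting Randomized Stationary Policies in Total-Reward Markov Decision Processes. *Mathematics of Operations Research* **37**, 129-153.

[10] Ford, L. R. and D. R. Fulkerson. 1962. *Flows in Networks*. Princeton University Press, Princeton.

[11] Kaibel, V. 2011. Extended Formulations in Combinatorial Optimization. *Optima* **85**. arXiv:1104.1023.

[12] Kaparis, K. and A. N. Letchford. 2010. Separation Algorithms for 0-1 Knapsack Polytopes. *Mathematical Programming B* **124**, 69-91.

[13] Lovász, L. 2020. Flows on Measurable Spaces. arXiv:2008.10101.

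[14] Martin, R. K., R. L. Rardin, and B. A. Campbell. 1990. Polyhedral Characterization of Discrete Dynamic Programming. *Operations Research* **38**, 127-138.

[15] Zuckerberg, M. 2016. Geometric Proofs for Convex Hull Defining Formulations. *Operations Research Letters* **44**, 625-629.
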